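\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\Sph{\mathbb{S}}
\def\OO{\mathcal{O}}
\def\DD{\mathcal{D}}
\def\RR{\mathcal{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\def\abs#1{\left|{#1}\right|}
\def\norm#1{\left\|{#1}\right\|}

\begin{document}

\title{A local and invertible two-scalar representation of tangent fields on the sphere, and Stafford's theorem for smooth affine varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct mutually inverse second-order differential operators, with polynomial coefficients, between tangent vector fields on the sphere and unconstrained pairs of real scalar fields. Both are banded in spherical harmonics, and order two is the least possible for analytic coefficients. A variant of order at most five, whose coefficients depend on the truncation degree, has a bounded condition number in every $L^p$ norm. More generally, the sections of any two stably isomorphic real vector bundles over a closed manifold correspond through mutually inverse differential operators. This follows from our main algebraic result: Stafford's two-generator and cancellation theorems for the Weyl algebra hold for the ring of differential operators on every smooth irreducible affine variety in characteristic zero.
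\end{abstract}

\section{Representations of tangent fields}

A tangent vector field $\bs{V}$ on the unit sphere $\Sph^2\subset\R^3$ is usually stored in one of three forms,
\begin{align}
\bs{V} & = V^x\bs{e_x}+V^y\bs{e_y}+V^z\bs{e_z},\qquad xV^x+yV^y+zV^z=0,\label{eq:Cartesian}\\
& = V^\theta\bs{e_\theta}+V^\varphi\bs{e_\varphi},\label{eq:spherical}\\
& = \nabla V^s+\bs{e_r}\times\nabla V^t.\label{eq:HHD}
\end{align}
Each has a defect. Firstly, the Cartesian components are redundant. Secondly, the angular components of a smooth field are in general discontinuous at the poles. Finally, the potentials in the Helmholtz--Hodge decomposition (HHD), Eq.~\eqref{eq:HHD}, depend on the field nonlocally.

Numerical methods accept one defect or another~\cite{Swarztrauber}. Some transform three scalars~\cite{LeGia}, and others build the polar singularity into the basis~\cite{Vasil}. To avoid the third component, Molina and Slevinsky~\cite{MS} expand Eq.~\eqref{eq:spherical} in an auxiliary basis. For truncation degree $n$, they reach Eq.~\eqref{eq:HHD} in $\OO(n^2)$ operations by solving banded least-squares problems with condition numbers $\OO(n\log n)$.

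The hairy ball theorem seems to make some defect unavoidable, but it only excludes representations that act pointwise. We call a linear differential operator a {\em differential isomorphism} if it has a two-sided inverse that is again a differential operator. The coefficients of both are required to be smooth everywhere. The correspondence then holds on every open subset, for smooth fields and for distributions.

\begin{theorem}\label{theorem:sphere}
There is a differential isomorphism $P$ from pairs of real scalar fields on $\Sph^2$ onto tangent fields on $\Sph^2$. Both $P$ and $Q=P^{-1}$ have order two and polynomial coefficients. On spherical harmonic expansions of degree $n$, each is applied in $\OO(n^2)$ operations, and no linear system is solved.
\end{theorem}

This representation has none of the three defects. Section~\ref{section:rapid} gives it explicitly, extends it with smooth coefficients to every closed orientable surface, and shows that on the sphere the order cannot be lowered with analytic coefficients. Section~\ref{section:condition} shows that differentiation need not cause ill-conditioning if the coefficients are allowed to depend on $n$.

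The sphere is one instance of a general algebraic fact. Polynomial tangent fields on $\Sph^2$ are the standard example of a module that is stably free but not free~\cite{Lombardi}. Theorem~\ref{theorem:sphere} says that this example becomes free over the ring of differential operators. We prove that in rank at least two this always happens, even if the constraint is itself a differential equation.

\begin{theorem}\label{theorem:modules}
Let $\DD$ be the ring of differential operators on a smooth irreducible affine variety over a field of characteristic zero. The following hold for left modules and for right modules.
\begin{enumerate}
\item Every submodule of $\DD^N$ of rank $r$ is generated by $r+1$ elements. In particular, every one-sided ideal of $\DD$ is generated by two elements.
\item If $M$ is finitely generated and projective of rank at least two, and $M\oplus\DD^j\cong M'\oplus\DD^j$, then $M\cong M'$. In particular, finitely generated stably free modules of rank at least two are free.
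\end{enumerate}
\end{theorem}

In Section~\ref{section:general}, we deduce that stably isomorphic real vector bundles over a closed manifold are differentially isomorphic. For algebraic bundles and operators, the converse also holds.

For affine space, $\DD$ is the Weyl algebra and Theorem~\ref{theorem:modules} is due to Stafford~\cite{Stafford}; see also~\cite{Bjork}, and~\cite{QR} for constructive versions and applications to linear systems. The closest earlier work is that of Coutinho and Holland~\cite{CH}, who treated smooth affine varieties with three in place of two. To our knowledge, it has not been known whether two suffices. Rank two, the case left over, is precisely that of tangent fields on a surface.

\section{Differential operators}

The rotation fields
\begin{equation}
L_1=z\partial_x-x\partial_z,\qquad L_2=z\partial_y-y\partial_z,\qquad L_3=x\partial_y-y\partial_x,
\end{equation}
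preserve the polynomials of degree at most $n$ on $\Sph^2$. Bernstein's inequality along their circular orbits gives
\begin{equation}\label{eq:Bernstein}
\norm{L_if}_p\le n\norm{f}_p,\qquad 1\le p\le\infty,
\end{equation}
for every such polynomial. Each $L_i$, and multiplication by each of $x$, $y$, and $z$, changes the degree and the absolute order of a spherical harmonic by at most one. A fixed operator composed of these is therefore banded. The degree of a tangent field means that of its Cartesian components.

All of our isomorphisms come from the following form of elimination.

\begin{lemma}\label{lemma:elimination}
Let $\mathcal{E}$ and $\mathcal{F}$ be abelian groups, and let $\alpha,T:\mathcal{E}\to\mathcal{F}$, $Z:\mathcal{F}\to\mathcal{F}$, and $A:\mathcal{F}\to\mathcal{E}$ be additive maps such that
\begin{equation}\label{eq:BA}
BA=I-Z,\quad{\rm where}\quad B:=\alpha+ZT.
\end{equation}
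Then the maps
\begin{align}
Pw & = (W,\,TW-Bw),\quad{\rm where}\quad W=w-ABw,\label{eq:P}\\
Q(W,s) & = W+A(TW-s),\label{eq:Q}
\end{align}
are mutually inverse bijections between $\mathcal{E}$ and $\{(W,s)\in\mathcal{E}\oplus\mathcal{F}:\alpha W+Zs=0\}$.
\end{lemma}
\begin{proof}
With $g=TW-s$, the constraint reads $BW=Zg$. If $(W,s)=Pw$, then $g=Bw$ and $BW=g-(I-Z)g=Zg$. Moreover, $QPw=W+ABw=w$. Conversely, let $BW=Zg$ and $w=W+Ag$. Then $Bw=Zg+(I-Z)g=g$, so that $Pw=(W,s)$.
\end{proof}

On the sphere, we take $W=(W_1,W_2)=(V^x,V^y)$, $s=V^z$, $\alpha W=xW_1+yW_2$, and $Z=z$. The constraint is then that of Eq.~\eqref{eq:Cartesian}, and it remains to choose $T$ and $A$.

\section{A rapid two-scalar representation}\label{section:rapid}

Gromov showed that generic underdetermined operators have differential right inverses~\cite[\S2.3.8]{Gromov}. We need a particular one. In the plane, put $\zeta=1-x^2-y^2$ and
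\begin{align}
B_*W & = xW_1+yW_2+\zeta\,(\partial_xW_2-\partial_yW_1),\\
A_*f & = -\tfrac12\bigl(\partial_x(\zeta f)+yf,\ \partial_y(\zeta f)-xf\bigr).
\end{align}
Let $\Theta=x\partial_x+y\partial_y$. For $W=A_*f$, we find
\begin{equation}
xW_1+yW_2=(x^2+y^2)f-\tfrac12\zeta\Theta f\quad{\rm and}\quad\partial_xW_2-\partial_yW_1=f+\tfrac12\Theta f.
\end{equation}
Therefore,
\begin{equation}\label{eq:planar}
B_*A_*=I.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:sphere}]
Use $(x,y)$ as coordinates on each open hemisphere. Then $\zeta=z^2$, $\zeta\partial_x=zL_1$, and $\zeta\partial_y=zL_2$, so both planar operators extend across the equator with polynomial coefficients. Explicitly, $B_*=\alpha+zT$, and with $Ag:=A_*((1-z)g)$,
\begin{equation}\label{eq:explicit}
TW=L_1W_2-L_2W_1,\qquad Ag=\frac12\begin{pmatrix}2x-y-zL_1\\2y+x-zL_2\end{pmatrix}\bigl((1-z)g\bigr).
\end{equation}
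Eq.~\eqref{eq:planar} gives Eq.~\eqref{eq:BA} off the equator, and hence everywhere by continuity. Lemma~\ref{lemma:elimination} now supplies $P$ and $Q$.

Since $A$, $B$, and $T$ have order one, both $Q$ and $w\mapsto W$ have order at most two. So does $w\mapsto V^z$, because $zV^z=-\alpha W$ and $z\ne0$ on a dense set. Theorem~\ref{theorem:order} below shows that the orders are exactly two. All of these operators are banded, which gives the operation count.
\end{proof}

The operator $Q$ raises the degree by at most two, and $P$ by at most three. If $w$ is rotated as a horizontal vector, both commute with rotations about the polar axis. Thus, as in~\cite{MS}, longitudinal modes of different absolute order are uncoupled.

Eq.~\eqref{eq:planar} may also be used in a coordinate disc on any surface.

\begin{theorem}\label{theorem:surfaces}
Let $E$ be an oriented plane bundle with even Euler number over a closed connected oriented surface, for example the tangent bundle. There is a differential isomorphism from pairs of real scalar fields onto the sections of $E$. It and its inverse have smooth coefficients and order at most two.
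\end{theorem}
\begin{proof}
Let the Euler number be $2e$. Choose $\abs{e}$ disjoint, positively oriented coordinate discs $\rho=\sqrt{x^2+y^2}<3$. Let $\chi$ be compactly supported in the discs and equal to $1$ for $\rho\le2$. Let $z$ be a smooth function that equals $-\zeta$ for $\rho\le\frac32$, is positive for $\rho>1$, and equals $1$ for $\rho\ge2$ and outside the discs. Define
\begin{equation}
\alpha W=\chi(xW_1+yW_2),\quad TW=\frac{\chi\zeta}{z}(\partial_xW_2-\partial_yW_1),\quad Ag=A_*((1-z)g),
\end{equation}
all extended by zero. Then $BA=\chi B_*A_*(1-z)=1-z$. Lemma~\ref{lemma:elimination} identifies pairs of scalars with the sections of the plane bundle orthogonal to the nowhere vanishing vector $(\chi x,\chi y,z)$. The orders are bounded as before.

The direction of this vector is a map to $\Sph^2$. It takes the value $(0,0,-1)$ only at the centres of the discs, nondegenerately and with the same local degree, so its degree is $\pm e$. Our bundle is the pullback of the tangent bundle of $\Sph^2$ and has Euler number $\pm2e$. Oriented plane bundles are classified by this number, and reversing the orientation changes its sign. Hence the bundle is isomorphic to $E$.
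\end{proof}

\begin{theorem}\label{theorem:order}
Let $P$ be a differential isomorphism between two real-analytic plane bundles over a connected analytic surface. If $P$ has analytic coefficients and order at most one, then the bundles are isomorphic. Hence a differential isomorphism with analytic coefficients between pairs of scalars and tangent fields on $\Sph^2$, in either direction, has order at least two.
\end{theorem}
\begin{proof}
If $P$ has order zero, it is a surjective bundle map and we are done. Otherwise, its principal symbol $\sigma(p,\cdot)$ is nonzero for $p$ in a dense open set $U$. The principal symbol of $P^{-1}$ annihilates $\sigma$. Thus $\det\sigma$ vanishes on an open set, and by analyticity everywhere. A nonzero linear space of singular $2\times2$ matrices has a common kernel line or a common image line. We claim that $\sigma(p,\cdot)$ has both for every $p\in U$.

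Suppose that there is a common kernel line throughout a small open subset of $U$, and let $u$ span it. Then $P(fu)=fPu$ for scalar $f$. Taking a point mass for $f$ shows that $Pu$ vanishes nowhere. In frames that begin with $u$ and $Pu$,
\begin{equation}\label{eq:triangular}
P=\begin{pmatrix}1&*\\0&c\end{pmatrix}.
\end{equation}
The scalar operator $c$ has a differential inverse. Since principal symbols multiply, $c$ is a nowhere vanishing function. Consequently, $Pu$ spans a common image line. The absence of a common image line is an open condition, and it forces a common kernel line, so it cannot occur. The same argument for the formal adjoint proves the claim. In particular, Eq.~\eqref{eq:triangular} holds near every point of $U$.

By the claim, $\sigma$ is a tensor of rank one. The ring of analytic germs is a unique factorization domain. By Gauss's lemma, near {\em every} point we may therefore factor $\sigma$ into an analytic column $v$, vector field $\xi$, and row $\lambda$, so that
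\begin{equation}
Pw=v\,\xi(\lambda w)+P_0w,
\end{equation}
where $P_0$ has order zero. On $U$, the matrix $P_0$ is triangular with the diagonal of Eq.~\eqref{eq:triangular}, and is invertible. At $p\notin U$, one of the three factors vanishes. If $v(p)=0$ or $\xi(p)=0$, then $(Pw)(p)=P_0(p)w(p)$, so $P_0(p)$ is surjective. If $\lambda(p)=0$, then $P$ acts on point masses at $p$ by $P_0(p)$, which is therefore injective.

Finally, combine the local maps $P_0$ by a partition of unity. On $U$ they are triangular with the same diagonal, so the combination has the same determinant as each of them. By continuity this holds off $U$ as well, and the combination is a bundle isomorphism. The last assertion follows from the hairy ball theorem.
\end{proof}

\section{On the condition of the representation}\label{section:condition}

We measure the conditioning at truncation degree $n$ by
\begin{equation}
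\kappa_p(Q,n):=\max\frac{\norm{Q\bs{V}}_p}{\norm{\bs{V}}_p}\bigg/\min\frac{\norm{Q\bs{V}}_p}{\norm{\bs{V}}_p},
\end{equation}
where $\bs{V}$ ranges over the nonzero tangent fields of degree at most $n$. For the operators of Theorem~\ref{theorem:sphere}, Eq.~\eqref{eq:Bernstein} gives only $\OO(n^4)$. We do better by concentrating the differentiation near one pole.

\begin{theorem}\label{theorem:kappa}
For every integer $k\ge1$, there is a differential isomorphism $P_k$ from pairs of real scalar fields onto tangent fields on $\Sph^2$, with inverse $Q_k$. Both have polynomial coefficients and order at most five. If $\bs{V}$ and $w$ have degree at most $n$, then $Q_k\bs{V}$ has degree at most $n+7k+9$, and
\begin{equation}\label{eq:bounds}
\norm{Q_k\bs{V}}_p\le C\left(1+\tfrac nk\right)^4\norm{\bs{V}}_p,\qquad\norm{P_kw}_p\le C\left(1+\tfrac nk\right)^5\norm{w}_p.
\end{equation}
Consequently, $\kappa_p(Q_k,n)\le C'(1+n/k)^9$. The constants are independent of $n$, $k$, and $p\in[1,\infty]$.
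\end{theorem}
\begin{proof}
Put $h=1/k$ and $z=-\cos\vartheta$. We use the following polynomials in $z$:
\begin{equation}
F=\left(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\right)^2,\qquad K=\tfrac12z(z-1)F,\qquad G=\frac{1-K^2}{1+z}.
\end{equation}
The last is a polynomial because $K(-1)=1$. Their degrees are $k-1$, $k+1$, and $2k+1$. The vector field $\xi=xL_3+zL_2$ satisfies $\xi y=1-y^2$. Define
\begin{align}
TW & = h^2\frac Kz\,\xi W_1, & A_0f & = (xGf,\ yGf),\\
Rf & = (1-z)Kf-h^2\xi(xGf), & Uf & = \bigl(h^{-2}yf,\ -h^{-2}xf-K\xi f+yKf\bigr).
\end{align}
Thus $BW=xW_1+yW_2+h^2K\xi W_1$, and substitution gives $BA_0=1-z-KR$ and $BU=K$. Hence $B(A_0+UR)=1-z$, and
\begin{equation}\label{eq:Ak}
A:=A_0+(A_0+UR)\frac{K}{1-z}R
\end{equation}
also satisfies $BA=1-z$. We define $P_k$ and $Q_k$ by Lemma~\ref{lemma:elimination}. The operator $A$ involves at most three differentiations, so $Q_k$ involves at most four and $P_k$ at most five. Also, $A$ raises the degree by at most $6k+8$, and $T$ by at most $k+1$.

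For the estimates, let $\omega=\sqrt{1+k^2(1+z)}$. Let $S^a$ be the class of operators, depending on $k$, that are sums of a bounded number of terms $c\,(hL_{i_1})\cdots(hL_{i_j})$ with $j$ bounded and
\begin{equation}
\abs{(hL_{m_1})\cdots(hL_{m_r})c}\le C_r\,\omega^a\quad\hbox{for all }r\ge0,
\end{equation}
uniformly in $k$. By Leibniz's rule, $S^aS^b\subset S^{a+b}$. Fixed polynomials belong to $S^0$. Since $x^2+y^2\le2(1+z)\le2h^2\omega^2\le6$, we have $x,y\in hS^1\subset S^0$.

Next, $\abs{hL_i\omega^2}\le\sqrt2\,\omega$, and the higher scaled derivatives of $\omega^2$ are bounded. Thus $\omega^{-2}\in S^{-2}$. By Eq.~\eqref{eq:Bernstein}, a uniformly bounded polynomial of degree $\OO(k)$ belongs to $S^0$. We apply this twice. Since $1+z=2\sin^2(\vartheta/2)$, we have $0\le\omega^2F\le3$. Since $\abs{K}\le1$, we have $\abs{G}\le1/(1+z)$ and, by Markov's inequality, $\abs{G}\le(2k+2)^2$. Hence $h^2\omega^2G$ is also bounded. It follows that
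\begin{equation}
F,\ K,\ \frac Kz,\ \frac K{1-z},\ h^2G\in S^{-2}.
\end{equation}
From the definitions, we now read off
\begin{equation}
T\in hS^{-2},\quad B\in hS^1,\quad A_0\in h^{-1}S^{-1},\quad R\in S^{-1},\quad U\in h^{-1}S^1.
\end{equation}
The second term of Eq.~\eqref{eq:Ak} is in $h^{-1}S^{-3}$, so $A\in h^{-1}S^{-1}$. Hence $AB$, $AT$, and $P_k$ belong to $S^0$. The remaining term of $Q_k$ is $AV^z$. For a tangent field,
\begin{equation}
V^z=(x^2+y^2)V^z-z(xV^x+yV^y),
\end{equation}
and the coefficients on the right belong to $hS^1$. Thus $Q_k$ agrees on tangent fields with an operator in $S^0$.

Eq.~\eqref{eq:Bernstein} now yields Eq.~\eqref{eq:bounds}. The bound on $\kappa_p$ follows by applying the second inequality to $w=Q_k\bs{V}$, with $n+7k+9$ in place of $n$.
\end{proof}

Fix $\delta>0$ and take $k=\lceil\delta n\rceil$. A field of degree $n$ is then encoded exactly by $2(1+7\delta)^2n^2+\OO(n)$ scalar spherical harmonic coefficients, compared with $3n^2+\OO(n)$ for Eq.~\eqref{eq:Cartesian}. The condition number is bounded independently of $n$, even in the uniform norm. Since $\norm{\bs{V}}_2^2=\norm{\nabla V^s}_2^2+\norm{\nabla V^t}_2^2$, the same is true of the map from the two scalars in $L^2$ to the HHD potentials in this energy norm.

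\section{On the number of components of general fields}\label{section:general}

Let $X$ be a smooth irreducible affine variety of dimension $d$ over a field $\F$ of characteristic zero. Let $\RR$ be its coordinate ring, and let $\DD$ be the ring generated by $\RR$ and its $\F$-derivations. If $d=0$, then $\DD$ is a field and our assertions are trivial, so we assume $d\ge1$.

We use the following standard facts~\cite[Ch.~15]{MR}. The ring $\DD$ is a simple domain, and it is left and right Noetherian. It therefore satisfies the {\em Ore conditions}: finitely many nonzero left ideals have nonzero intersection, and likewise for right ideals. The rank of a module is its dimension after extension to the division ring of fractions. Nonzero functions may be inverted in $\DD$, and denominators may be cleared on either side. If $x_1,\ldots,x_d\in\RR$ are \'etale coordinates on $\{h\ne0\}$, then $\DD[h^{-1}]=\RR[h^{-1}]\langle\partial_1,\ldots,\partial_d\rangle$.

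The heart of the matter is the next result, whose proof occupies Appendix~\ref{appendix:two}.

\begin{theorem}\label{theorem:two}
Let $a_1,a_2,c\in\DD$, and let $u_1,u_2\in\DD$ be nonzero. There exist $f_1,f_2\in\DD$ such that
\begin{equation}
c\in\DD(a_1+u_1f_1c)+\DD(a_2+u_2f_2c).
\end{equation}
The same holds with all products reversed.
\end{theorem}

From here to Theorem~\ref{theorem:modules}, we follow Stafford's route~\cite{Stafford}.

\begin{proof}[Proof of Theorem~\ref{theorem:modules}]
By symmetry, we treat left modules. Let $M\subset\DD^N$ have rank at least two. Perform Gaussian elimination over the division ring of fractions and clear denominators. This gives $m_1,m_2\in M$ and coordinate functionals $\phi_1,\phi_2$ with $\phi_i(m_j)=\delta_{i,j}u_i$ and $u_i\ne0$. For $f_1,f_2\in\DD$, define the homomorphism
\begin{equation}
T:M\to\DD,\qquad T(m)=\phi_1(m)f_1+\phi_2(m)f_2,
\end{equation}
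so that $T(m_i)=u_if_i$.

For the first part, Theorem~\ref{theorem:two} with $a_1=a_2=0$ and $c=1$ makes $T$ surjective. Thus $M\cong\DD\oplus\ker T$, and by induction it remains to treat rank one. In that case, a coordinate functional identifies $M$ with a left ideal, which is finitely generated. Theorem~\ref{theorem:two} with $u_1=u_2=1$ replaces any three generators $a_1,a_2,c$ by two, and we repeat.

For the second part, it suffices by induction to take $j=1$. Then $M'$ is isomorphic to the kernel of a surjection $M\oplus\DD\to\DD$, which we write as $(m,s)\mapsto\alpha(m)+sc$. Put $Z(s)=sc$ and $B=\alpha+ZT$, so that $B(m_i)=\alpha(m_i)+u_if_ic$. By Theorem~\ref{theorem:two}, we may choose $f_1$ and $f_2$ so that the image of $B$ contains $c$. The image then contains $\alpha(M)$ too, so $B$ is surjective. Since $\DD$ is free, there is a homomorphism $A$ with $BA=I-Z$. Lemma~\ref{lemma:elimination} gives $M\cong M'$.
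\end{proof}

The first part has a direct meaning for differential equations. Let $H$ be a matrix over $\DD$ of rank $r$. Applied to the rows, it says that $Hw=0$ is equivalent to a system of $r+1$ equations. Applied to the columns, it says that all fields of the form $Hw$ are obtained from $r+1$ scalar potentials, which are themselves computed from $w$ by a differential operator.

We turn to the second part. A function on a real algebraic set is {\em regular} if it is a quotient of polynomials whose denominator has no zero on the set. A vector bundle is {\em algebraic} if it is the image of an idempotent matrix of regular functions. Bundles $E$ and $E'$ are {\em stably isomorphic} if $E\oplus\R^j\cong E'\oplus\R^j$ topologically for some $j$.

\begin{theorem}\label{theorem:bundles}
\begin{enumerate}
\item Let $E$ and $E'$ be algebraic real vector bundles over a compact connected nonsingular real algebraic set. There are mutually inverse differential operators with regular coefficients between their sections if and only if they are stably isomorphic.
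\item Over any closed connected smooth manifold, there is a differential isomorphism between the sections of any two stably isomorphic real vector bundles.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, note that the algebraic set is irreducible, because it is connected and nonsingular. In its coordinate ring, invert the sum of the squares of generators of the ideal of the singular locus. Invert also the denominators of any given finite list of regular functions. None of these polynomials has a real zero on the set, and the resulting ring $\RR$ is the coordinate ring of a smooth irreducible affine variety over $\R$.

Let $\Pi$ and $\Pi'$ be the idempotents of the two bundles, and consider the projective modules of rows $\DD^N\Pi$ and $\DD^{N'}\Pi'$. Homomorphisms between them are right multiplications by matrices over $\DD$. The real points are Zariski dense, so an isomorphism of these modules is the same as a pair of mutually inverse differential operators over $\RR$ between the bundles.

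On a compact real algebraic set, topologically isomorphic algebraic bundles are isomorphic through regular maps~\cite[\S12.3]{BCR}. Thus a stable isomorphism is defined over a suitable $\RR$, and it induces one between the two $\DD$-modules. In rank at least two, Theorem~\ref{theorem:modules} applies. In rank one, taking determinants shows that the bundles are already isomorphic. Conversely, Quillen's theorem on filtered rings~\cite[\S6, Theorem~7]{Quillen} says here that extension of scalars is an isomorphism $K_0(\RR)\to K_0(\DD)$. If the $\DD$-modules are isomorphic, then $\Pi$ and $\Pi'$ have the same class in $K_0(\RR)$, and the bundles are stably isomorphic.

For the second part, Benedetti and Tognoli~\cite{BT} proved that every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set on which every real vector bundle is isomorphic to an algebraic one. Apply the first part to this set.
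\end{proof}

For example, tangent fields on any closed hypersurface in $\R^{d+1}$ are locally and invertibly represented by exactly $d$ scalars. On $\Sph^d$ the coefficients may be taken to be polynomials, because no denominators are needed in the proof. By contrast, a pointwise representation on $\Sph^d$, $d\ge1$, exists only for $d=1,3,7$. On a compact connected nonsingular algebraic surface, a two-scalar representation with regular coefficients exists if and only if the surface is orientable.

\appendix

\section{Proof of Theorem~\ref{theorem:two}}\label{appendix:two}

There are two stages. The first solves the problem away from a hypersurface. The second removes that hypersurface, however singular it may be. We begin with a count of transcendence degrees that is classical in differential algebra~\cite{Kolchin}.

\begin{lemma}\label{lemma:generic}
For nonzero $u,v\in\DD$, there is an $f\in\RR$ such that $\DD u+\DD vf$ contains a nonzero element of $\RR$.
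\end{lemma}
\begin{proof}
Let $\K$ be the function field of $X$. Choose a transcendence basis $x_1,\ldots,x_d\in\RR$, with dual commuting derivations $\partial_1,\ldots,\partial_d$. Adjoin to $\K$ an element $Y$ whose derivatives $\partial^\beta Y$ are all algebraically independent, and call the resulting field $\K'$. Put $\DD'=\K'\langle\partial_1,\ldots,\partial_d\rangle$. We claim that
\begin{equation}
M:=\DD'/(\DD'u+\DD'vY)=0.
\end{equation}

Otherwise, the class $\psi$ of $1$ is nonzero. The symmetric algebra of $M$ over $\K'$ is a domain, and the $\partial_i$ extend to commuting derivations of its field of fractions. In that field, $u\psi=0$ and $v(Y\psi)=0$. If an element is annihilated by a nonzero operator of order $r$ over $\K$, then for $s\ge r$ its derivatives of order at most $s$ span a $\K$-space of dimension at most
\begin{equation}
\binom{s+d}{d}-\binom{s-r+d}{d}=\OO(s^{d-1}).
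\end{equation}
Since $Y=(Y\psi)/\psi$, the derivatives of $Y$ of order at most $s$ lie in a field of transcendence degree $\OO(s^{d-1})$ over $\K$. But there are $\binom{s+d}{d}$ of them, and they are algebraically independent. This contradiction proves the claim.

Clearing denominators gives $\Phi=w_1u+w_2vY$, where $\Phi\ne0$ and the coefficients of $w_1$ and $w_2$ are polynomials over $\K$ in the derivatives of $Y$. Let $s$ bound the orders of the derivatives that occur in $\Phi$. Substitute $f=\sum_{\abs{\gamma}\le s}c_\gamma x^\gamma$ for $Y$, with $c_\gamma\in\F$. The matrix $(\partial^\beta x^\gamma)_{\abs{\beta},\abs{\gamma}\le s}$ is triangular and invertible, so $\Phi(f)$ is a nonzero polynomial in the $c_\gamma$. As $\F$ is infinite, some choice gives $\Phi(f)\ne0$. Finally, multiply on the left by a nonzero element of $\RR$ that clears the remaining denominators.
\end{proof}

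For $q\in\RR$, we say that a left $\DD$-module is {\em $q$-torsion} if each of its elements is annihilated by a power of $q$. If $u\in\DD$ has order at most $r$, its $(r+1)$-fold commutator with $q$ vanishes, and so
\begin{equation}\label{eq:torsion}
q^{r+1}u\in\DD q.
\end{equation}
Thus $\DD/\DD q$ and its quotients are $q$-torsion.

\begin{lemma}\label{lemma:separation}
For nonzero $q\in\RR$, there is a nonzero $e\in\DD$ with the following property. In every $q$-torsion module $N$, the only element of $eN$ that is annihilated by $q$ is zero.
\end{lemma}
\begin{proof}
Fix a closed point of $X$, and let $q$ vanish there to order $m\ge0$. Choose local parameters $x_1,\ldots,x_d\in\RR$. After an $\F$-linear change, the initial form of $q$ contains the monomial $x_1^m$. Hence, on a neighbourhood $\{h\ne0\}$, the $x_i$ are \'etale coordinates and the function $\xi^m(q)$ is a unit, where $\xi=\partial_1$. We first show that
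\begin{equation}\label{eq:injective}
q\,\xi^m\hbox{ is injective on }N[h^{-1}].
\end{equation}

Suppose that $\psi\ne0$ and $q\xi^m\psi=0$. Let $\mathfrak{p}$ be a prime minimal over the annihilator of $\psi$ in $\RR[h^{-1}]$, so that $q\in\mathfrak{p}$. After localization at $\mathfrak{p}$, the element $\psi$ is nonzero and is annihilated by a power of $\mathfrak{p}$. Let $\mathfrak{a}\subset\RR_{\mathfrak{p}}$ be the ideal generated by $\mathfrak{p}\cap\F[x_2,\ldots,x_d]$. These generators commute with $\xi$ and $q$. Multiplying $\psi$ by a longest product of them that does not annihilate it, we may assume that $\mathfrak{a}\psi=0$.

The elements annihilated by $\mathfrak{a}$ form a $\xi$-stable module over $\RR_{\mathfrak{p}}/\mathfrak{a}$. This is a local ring of a fibre of the smooth map $(x_2,\ldots,x_d)$, so it is regular of dimension at most one. Its maximal ideal contains $q$ but not $\xi^m(q)$, and is therefore nonzero and not $\xi$-stable. Hence it has a generator $t$ for which $\xi(t)$ is a unit. Moreover, $q$ is a unit times $t^j$ for some $j\le m$.

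Define the depth of $\psi$ to be the integer $i\ge0$ with $t^i\psi\ne0$ and $t^{i+1}\psi=0$. Applying $\xi$ to the last equation gives
\begin{equation}
t^{i+1}\xi\psi=-(i+1)\,\xi(t)\,t^i\psi\ne0,\qquad t^{i+2}\xi\psi=0.
\end{equation}
Thus $\xi$ raises the depth by exactly one. The depth of $\xi^m\psi$ is $i+m\ge j$, so $q\xi^m\psi\ne0$. This contradiction proves Eq.~\eqref{eq:injective}.

Now cover $X$ by finitely many such neighbourhoods. For each of them, the operator $e_h=\xi^mh^\ell$ belongs to $\DD$ when $\ell$ is large. By the Ore condition, there is a nonzero $e\in\bigcap_he_h\DD$. An element of $eN$ lies in $\xi^mN[h^{-1}]$ after each localization. If it is annihilated by $q$, then by Eq.~\eqref{eq:injective} it vanishes in every $N[h^{-1}]$, and hence in $N$.
\end{proof}

\begin{lemma}\label{lemma:hypersurface}
For nonzero $q\in\RR$ and nonzero $v\in\DD$, there is an $f\in\DD$ such that $\DD q+\DD vf=\DD$.
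\end{lemma}
\begin{proof}
As $\DD$ is Noetherian, we may choose $f$ so that $J=\DD q+\DD vf$ is maximal among left ideals of this form. Suppose that $J\ne\DD$. By Eq.~\eqref{eq:torsion}, $q^jvf\in\DD q$ for some $j\ge1$. Let $e$ be given by Lemma~\ref{lemma:separation} for the function $q^j$. By the Ore condition, there is a $g$ with $0\ne vg\in e\DD$. Since $\DD$ is simple, $\DD vg\DD=\DD$, so there is an $s$ with $vgs\notin J$.

Put $J'=\DD q+\DD v(f+gs)$, and let $\psi$ be the class of $1$ in the $q$-torsion module $N=\DD/J'$. Then
\begin{equation}
vf\psi=-vgs\psi.
\end{equation}
The left side is annihilated by $q^j$, and the right side belongs to $eN$. Both therefore vanish, so $J'$ contains $vf$ and $vgs$. Hence $J'$ strictly contains $J$, contrary to the choice of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:two}]
We may assume that $c\ne0$. Call a pair $(b_1,b_2)$ admissible if $b_i\in a_i+u_i\DD c$ for $i=1,2$, and attach to it the left ideal
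\begin{equation}
J(b_1,b_2)=\{t\in\DD:tc\in\DD b_1+\DD b_2\}.
\end{equation}
We seek an admissible pair whose ideal is $\DD$. We use the following exchange step, which is taken from Stafford's proof for the Weyl algebra~\cite{Stafford,Bjork}.
\begin{quote}
If the ideal of an admissible pair contains $u\ne0$, then there is a $v\ne0$ such that, for every $f\in\DD$, the ideal of some admissible pair contains $\DD u+\DD vf$.
\end{quote}
To prove it, write $uc=w_1b_1+w_2b_2$. By the Ore condition, there are $g_i\in u_i\DD$, not both zero, with $w_1g_1+w_2g_2=0$. Say that $g_1\ne0$. Choose $t\ne0$ with $tb_1\in\DD uc$, and put $v=tg_1$. For any $f$, the pair $b_i'=b_i+g_ifc$ is admissible, and
\begin{equation}
uc=w_1b_1'+w_2b_2',\qquad vfc=tb_1'-tb_1\in\DD b_1'+\DD uc.
\end{equation}
Thus $J(b_1',b_2')$ contains $u$ and $vf$, as required.

Start with an admissible pair in which $b_1\ne0$. Its ideal is nonzero by the Ore condition. One exchange, with $f$ from Lemma~\ref{lemma:generic}, gives a pair whose ideal contains a nonzero $q\in\RR$. A second exchange, with $u=q$ and with $f$ from Lemma~\ref{lemma:hypersurface}, gives a pair whose ideal is $\DD$.

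For the reversed statement, note that the computations in Lemmas~\ref{lemma:generic} and~\ref{lemma:separation} take place in coordinates. There, the map $\partial_i\mapsto-\partial_i$ extends to an anti-automorphism that fixes functions, so those computations hold on the other side too. All remaining steps use only properties of $\DD$ that hold on both sides.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The operators of Theorem~\ref{theorem:kappa} cost $\OO(k(n+k)^2)$ operations when applied by recurrences. We have not obtained $\OO(n^2)$ complexity and a bounded condition number from the same pair of operators.
\item The proof of Theorem~\ref{theorem:two} gives no bound on the orders of $f_1$ and $f_2$. The lower bound of Theorem~\ref{theorem:order} is proved only for analytic coefficients, and the converse in Theorem~\ref{theorem:bundles} only for regular ones.
\item On affine space, the use of $\xi^m$ in Lemma~\ref{lemma:separation} is Fourier dual to separating solutions by a power of a coordinate. We recall the latter device from an announced proof of Stafford's conjecture that finitely generated torsion modules over the Weyl algebra are cyclic. We have no reference for that announcement, and no result from it is used here.
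\end{enumerate}
\end{remark}

\end{document}
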